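# Approximation Threshold of Column Selection for ECOC with Prescribed Minimum Distance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ECOC (error correcting output codes) approach to classification with $l$ classes needs a binary matrix whose rows are far apart. We consider the problem of selecting the cheapest columns from a given set so that all rows are at Hamming distance at least $d$. For $d=1$ and unit costs this is the Minimum Test Collection problem, whose approximation threshold is $\ln l$. For $d\ge2$ the threshold was open.

It is proved that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the threshold equals $\ln\kappa(l,d)$ for every polynomially bounded $d$. Here $\kappa(l,d)$ is the largest number of pairs at distance $d$ that one column can separate in a code with $l$ words and minimum distance $d$. This reveals a transition at $d\approx\log l$. The ratio $(1+o(1))\ln l$ is achievable for $d=o(\log l)$ and is not achievable for $d=\Omega(\log l)$. When $d$ exceeds every power of $\log l$, the threshold is $2\ln l$.

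**Keywords**

Approximation Algorithms, ECOC, Minimum Test Collection, Test Set with Redundancy, Algebraic Geometry Codes

## 1. INTRODUCTION

A classification problem with many classes is often solved by combining classifiers for two classes. In the ECOC approach [1], each of the $l$ classes is assigned a row of a binary matrix. Every column splits the classes into two groups, and a binary classifier is trained to tell the groups apart. A new object receives the class whose row is nearest to the vector of binary answers.

The method corrects errors because the rows are far apart. If every two rows differ in at least $d$ positions, an object can be misclassified only when at least $d/2$ binary classifiers are wrong on it. So, if the $j$th classifier is wrong on $w_j$ training objects, the number of misclassified training objects is at most

$$\frac2d\sum_j w_j \qquad (1)$$

(see [2]).

Finding a good matrix is hard. Crammer and Singer [3] proved this for the choice of rows when the binary classifiers are fixed. Danoyan [4] proved that it is NP complete to minimize the training error by selecting columns from a given set. His reduction starts from the Minimum Test Collection problem [5], which asks for the fewest columns that keep the rows distinct. This leaves open how well columns can be selected in polynomial time when the matrix has to correct errors.

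For Minimum Test Collection, the case $d=1$, the answer is known. Berman, DasGupta and Kao [6] obtained the approximation ratio $1+\ln l$, and $(1-\varepsilon)\ln l$ is hard to achieve [6, 7]. For $d\ge2$ the problem is called test set with redundancy, and it also arises in robust string barcoding [8]. The greedy multicover algorithm gives the ratio $1+2\ln l$ [9]. For unit costs, Cui [10] improved this to

$$\Big(2-\frac1{2d}\Big)\ln l+\frac32\ln d+O(\ln\ln l)$$

and asked whether the ratio of the case $d=1$ can be reached. For unit costs and large $d$, a ratio of about $\ln(l^2/d)$ is known [11]. To our knowledge, the threshold had not been determined for any $d\ge2$.

Our goal is to determine it for all $d$ and arbitrary column costs. We give an algorithm whose ratio is asymptotically optimal and never exceeds

$$\ln l+(d-1)\ln(1+\log l)+6 .$$

In the leading term, the answer to Cui's question is positive for $d=o(\log l)$. It becomes negative at $d=\Theta(\log l)$, which is the order of the distance of the random matrices of logarithmic length used in ECOC [2]. The full statement is Theorem 4. Throughout, $\log$ denotes the binary logarithm.

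## 2. COLUMN SELECTION WITH PRESCRIBED DISTANCE

An *$(l,d)$-code* is a binary matrix with $l\ge2$ rows, every two of which are at Hamming distance at least $d$. A column *separates* two rows if they differ in it. We work under two assumptions:

I. The candidate columns form an $(l,d)$-code with $M$ columns, and each column may be selected at most once.

II. Column $j$ has a rational cost $w_j\ge0$.

**Distance Column Selection (DCS) Problem:** Find a set of columns of minimum total cost that forms an $(l,d)$-code.

The minimum cost is denoted by $\mathrm{OPT}$. With unit costs, DCS minimizes the number of binary classifiers. With training errors as costs, it minimizes the bound (1) for the given $d$.

A pair of rows of an $(l,d)$-code is *tight* if its distance is exactly $d$. It is *critical* if it is tight and is separated by the first column. Let $\kappa(l,d)$ be the maximum number of critical pairs over all $(l,d)$-codes, with any number of columns. Since columns can be reordered, every column of an $(l,d)$-code separates at most $\kappa(l,d)$ tight pairs.

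We will use the following operation, called *joining*. Take several matrices (blocks) with the same number of columns and at most $l$ rows in total. Stack them and add zero rows until there are $l$ rows, each added row forming its own block. Then append to every row the $\lceil\log l\rceil$-bit number of its block, with each bit repeated $d$ times. Distances inside a block do not change, and rows of different blocks are at distance at least $d$.

Joining $\lfloor l/2\rfloor$ copies of the matrix with rows $0^d$ and $1^d$ gives the lower bound in

$$l/3\le\lfloor l/2\rfloor\le\kappa(l,d)\le l^2/4. \qquad (2)$$

The upper bound holds because a column separates at most $l^2/4$ pairs.

## 3. APPROXIMATION OF DCS PROBLEM

Cui [10] used the scarcity of tight pairs in an optimal solution to analyze the greedy algorithm. We build this idea into a linear program, which asks for distance $d+1$ and charges a penalty for each pair that stays tight. The solution is then rounded and repaired, as is usual for covering problems [12]. Write $z_+=\max(z,0)$.

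**Lemma 1.** *Let $t\ge5$ and $0\le s\le1$, and let numbers $x_j\in[0,1]$ satisfy $\sum_jx_j\ge d+s$. Select each index $j$ independently with probability $\min(1,tx_j)$, and let $X$ be the number of selected indices. Then*

$$\mathbb E(d-X)_+\le e^{-t(1+s)}\le(1-s)e^{-t}+e^{-2t}.$$

**Proof.** The second inequality follows from convexity in $s$. For the first, put $r=d-|\{j:tx_j\ge1\}|$. If $r\le0$, the expectation is zero. Otherwise let $Y$ count the selected indices with $tx_j<1$. Then $(d-X)_+=(r-Y)_+$. Since all $x_j\le1$, we have $\mathbb EY\ge t(r+s)$.

If $r=1$, the expectation equals $\Pr(Y=0)\le e^{-t(1+s)}$.

Let $r\ge2$. Every integer $z$ satisfies $z_+\le t^{z-1}$, and independence gives $\mathbb E\,t^{-Y}\le e^{-(1-1/t)\mathbb EY}$. Therefore

$$\mathbb E(r-Y)_+\le t^{r-1}e^{-(t-1)(r+s)}=e^{-t(1+s)}\,e^{(r-1)(\ln t-t)+r+s}.$$

The last factor is at most 1, because $r+s\le3(r-1)$ and $\ln t-t+3<0$. ∎

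**Theorem 1.** *There is a deterministic polynomial-time algorithm that, for all $l$ and $d$, finds a solution of DCS of cost at most $(\ln\kappa(l,d)+6)\,\mathrm{OPT}$.*

**Proof.** Put $\kappa=\kappa(l,d)$. For a pair of rows $\pi$, let $D_\pi$ be the set of candidate columns that separate it, and let $f_\pi$ be the $d$th smallest cost in $D_\pi$.

Fix an optimal solution $S^*$. For every $\pi$, the set $S^*\cap D_\pi$ has at least $d$ columns, so one of them costs at least $f_\pi$. Charge $f_\pi$ to that column. A column is charged by at most $\kappa$ pairs that are tight in $S^*$, and by at most $l^2/2$ pairs in all. Hence

$$\sum_{\pi\text{ tight in }S^*}f_\pi\le\kappa\,\mathrm{OPT},\qquad\sum_\pi f_\pi\le\frac{l^2}2\,\mathrm{OPT}. \qquad (3)$$

Any set of columns $S$ can be completed to a feasible solution. For each $\pi$, at least $(d-|S\cap D_\pi|)_+$ of the $d$ cheapest columns of $D_\pi$ lie outside $S$, and we add that many of them. The completed set costs at most

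$$\Phi(S)=\sum_{j\in S}w_j+\sum_\pi f_\pi\,(d-|S\cap D_\pi|)_+ .$$

For positive integers $t$ and $K$, solve the linear program

$$\begin{cases}\displaystyle t\sum_jw_jx_j+\frac1K\sum_\pi f_\pi y_\pi\to\min\\[2mm] \displaystyle\sum_{j\in D_\pi}x_j+y_\pi\ge d+1\quad\text{for all }\pi\\[2mm] 0\le x_j\le1,\quad0\le y_\pi\le1.\end{cases} \qquad (4)$$

One feasible point is the indicator vector of $S^*$ together with the indicator vector of its tight pairs. By (3), the optimum of (4) is at most $(t+\kappa/K)\,\mathrm{OPT}$.

Let $(x,y)$ be optimal, and put each column $j$ into $S$ independently with probability $\min(1,tx_j)$. Consider the values $K=3\kappa$ and $t=\max(5,\lceil\ln K\rceil)$. Then $e^{-t}\le1/K$, and $K\ge l$ by (2). Apply Lemma 1 to each $D_\pi$ with $s=1-y_\pi$. Together with (3), this gives

$$\begin{aligned}\mathbb E\,\Phi(S)&\le t\sum_jw_jx_j+\frac1K\sum_\pi f_\pi y_\pi+\frac1{K^2}\sum_\pi f_\pi\\&\le\Big(t+\frac13+\frac12\Big)\mathrm{OPT}\le(\ln\kappa+6)\,\mathrm{OPT}.\end{aligned}$$

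After any of the random choices are fixed, the distribution of each $|S\cap D_\pi|$ can be computed exactly by dynamic programming. So the method of conditional expectations finds, in polynomial time, a set $S$ whose value $\Phi(S)$ is at most the expectation.

The algorithm does not need to know $\kappa$. It tries all integers $1\le K\le l^2$ and $5\le t\le l+5$, and returns the cheapest completed set. ∎

## 4. NUMBER OF CRITICAL PAIRS

All pairs of a code may be tight, as the identity matrix shows for $d=2$. For small $d$, however, a single column separates few of them. The proof adapts the heavy and light branching used for dictionary search with errors in [13].

**Theorem 2.** *Let $h=\lfloor\log l\rfloor$. Then*

$$\kappa(l,d)\le l\binom{h+d-1}{d-1}.$$

**Proof.** Take an $(l,d)$-code, divide its rows into two sides according to the first column, and delete that column. Rows on the same side remain at distance at least $d$. A critical pair now consists of rows on opposite sides at distance $d-1$.

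To a critical pair $\{u,v\}$ we assign a binary vector $c$. Start with the set $X$ of all rows and scan the columns in order. At column $j$, let $b_j$ be the majority bit among the rows of $X$, with ties resolved to 0.

- If $u_j=v_j\ne b_j$, put $c_j=u_j$ and keep in $X$ only the rows having this bit. Call this a *restriction*.
- Otherwise put $c_j=b_j$ and leave $X$ unchanged.

The rows $u$ and $v$ always stay in $X$, and a restriction at least halves $X$. So there are at most $h$ restrictions.

In both cases $c_j\in\{u_j,v_j\}$, and therefore

$$\operatorname{dist}(u,c)+\operatorname{dist}(c,v)=d-1.$$

Name the two rows so that $\operatorname{dist}(c,v)\le(d-1)/2$.

At each column with $u_j\ne b_j$, write the letter R if a restriction was made, and the letter F otherwise. The number of letters F equals $\operatorname{dist}(u,c)\le d-1$. Append letters so that the word has exactly $h$ letters R and $d-1$ letters F.

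The row $u$ and this word determine the pair. Indeed, we can repeat the scan without knowing $v$. If $u_j=b_j$, there is no restriction, and otherwise the next letter tells whether there is one. This recovers $c$. Then $v$ is the only row on the side opposite to $u$ within distance $(d-1)/2$ of $c$, since two such rows would be at distance less than $d$.

There are $l$ choices of $u$ and $\binom{h+d-1}{d-1}$ words, which gives the bound. ∎

Standard estimates of the binomial coefficient give

$$\ln\kappa(l,d)\le\ln l+\min\big\{(d-1)\ln(1+h),\ \ d\ln\big(e(1+h/d)\big)\big\}. \qquad (5)$$

In particular, $\ln\kappa(l,d)=(1+o(1))\ln l$ when $d=o(\log l)$.

For larger $d$ we use codes with many words of minimum weight. The argument with divisor classes below is due to Ashikhmin, Barg and Vlăduţ [14]. Karthik and Manurangsi [15] used such codes to build dense bipartite graphs of closest pairs. We adapt these constructions to given $l$ and $d$.

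Curves are smooth, projective and absolutely irreducible. For a curve of genus $g$ over $\mathbb F_q$ we use three standard facts [16]:

- There are at most $(\sqrt q+1)^{2g}$ divisor classes of each degree.
- Every class contains a divisor whose support avoids a given finite set of points.
- If $\deg G=k\ge0$, the Riemann–Roch space $L(G)$ has dimension at most $k+1$.

**Lemma 2.** *Let $k,b\ge1$ be integers, and suppose that a curve of genus $g$ over $\mathbb F_q$ has at least $k+2b$ rational points. For all $d\ge2b$ and $l\ge2q^k$, there is an $(l,d)$-code with at most $d\,((k+2b)q+\log l+2)$ columns and at least*

$$\frac{l\binom{k+b}{k}}{4(k+2b)(\sqrt q+1)^{2g}}$$

*critical pairs.*

**Proof.** Put $\rho=\lfloor d/(2b)\rfloor$, $s=\lceil d/(2\rho)\rceil$ and $n=k+s$. Then

$$b\le s\le2b,\qquad2\rho(s-1)<d\le2\rho s.$$

Take rational points $P_1,\dots,P_n$. Among the divisors $\sum_{i\in I}P_i$ with $|I|=k$, at least $W=\binom nk/(\sqrt q+1)^{2g}$ lie in one class. Choose $G$ in this class with support avoiding all $P_i$, and consider the linear code

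$$\{(f(P_1),\dots,f(P_n)):f\in L(G)\}.$$

Its dimension is at most $k+1$. Its minimum distance is at least $s$, because a nonzero $f\in L(G)$ vanishes at no more than $k$ of the $P_i$.

For each set $I$ from the chosen class, there is a function $f$ with $\operatorname{div}f+G=\sum_{i\in I}P_i$. Its word vanishes exactly on $I$ and has weight $s$. In some position $i_0$, at least $W/n$ of these words are nonzero. Rescale them to have the value 1 there. They remain distinct, since their zero sets differ.

Let $A$ and $B$ be the sets of codewords with values 0 and 1 in position $i_0$. Then $|A|=|B|\le q^k$. By linearity, each word of $A$ is at distance exactly $s$ from at least $W/n$ words of $B$.

Delete position $i_0$, replace each remaining symbol by the corresponding unit vector of length $q$, and repeat each binary column $\rho$ times. Distances inside $A$ and inside $B$ are now at least $2\rho s\ge d$. Distances between $A$ and $B$ are at least $2\rho(s-1)$, with equality for at least $|A|W/n$ pairs.

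Put in front $d-2\rho(s-1)\ge1$ columns equal to 0 on $A$ and to 1 on $B$. All distances become at least $d$, and those pairs become critical. Finally, join $\lfloor l/(2|A|)\rfloor\ge l/(4|A|)$ copies of this matrix. The result has at least $lW/(4n)$ critical pairs and at most $\rho nq+d+d\lceil\log l\rceil$ columns. ∎

**Lemma 3.** *Let $d=d(l)$, and fix $\varepsilon>0$, $c>0$ and $C>1$. For all large $l$, there are $(l,d)$-codes with $d\,(\log l)^{O(1)}$ columns and at least*

*a. $l^{1+\gamma}$ critical pairs, for some $\gamma=\gamma(c)>0$, if $d\ge c\log l$;*

*b. $l^{3/2-\varepsilon}$ critical pairs, if $d/\log l\to\infty$;*

*c. $l^{2-1/C-\varepsilon}$ critical pairs, if $d\ge(\log l)^C$.*

*The codes in case c can be constructed in time polynomial in $l$ and $d$.*

**Proof.** For cases a and b we use modular curves [17]. For distinct primes $p$ and $\lambda$, the curve $X_0(\lambda)$ over $\mathbb F_{p^2}$ has genus at most $(\lambda+1)/12$ and at least $(p-1)(\lambda+1)/12$ rational points. By Bertrand's postulate, for fixed $p\ge5$ and all large $n$ there is thus a curve over $\mathbb F_{p^2}$ with at least $n$ rational points and genus at most $3n/p$.

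Fix $0<\delta\le1/4$. Choose a prime $p\ge5$ so large that $a=\lceil p^{1-\delta}\rceil$ satisfies $(p+1)^{18a/p}\le p^\delta$. Put

$$q=p^2,\qquad k=\big\lfloor\min\{\log_q(l/2),\ d/(2a)\}\big\rfloor,\qquad b=ak.$$

In both cases $k=\Theta(\log l)$. Take a curve with at least $3ak\ge k+2b$ rational points and genus $g\le9ak/p$. Then

$$(\sqrt q+1)^{2g}\le p^{\delta k},\qquad\binom{k+b}k\ge a^k\ge p^{(1-\delta)k}.$$

Lemma 2 gives at least $l\,p^{(1-2\delta)k}/(12ak)$ critical pairs. With $\delta=1/4$ this proves case a. In case b we have $p^k=l^{1/2-o(1)}$, so the number of pairs is at least $l^{3/2-\delta-o(1)}$, and it suffices to take $\delta<\varepsilon$.

For case c, put $b=\lfloor(\log l)^C/2\rfloor$, choose a prime $q\in[3b,6b]$, and put $k=\lfloor\log_q(l/2)\rfloor$. For large $l$ we have $k\le\log l\le b$, so Lemma 2 applies to the projective line, with $g=0$. Since $q^k=l^{1-o(1)}$,

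$$\binom{k+b}k\ge\Big(\frac b{\log l}\Big)^k=q^{k(1-1/C-o(1))}=l^{1-1/C-o(1)}.$$

Here the linear code can be taken to be the Reed–Solomon code of polynomials of degree at most $k$. Its $q^{k+1}\le ql$ words can be listed in polynomial time. ∎

## 5. HARDNESS OF DCS PROBLEM

We now show that every code with many critical pairs produces hard instances. Two known results are needed. In both, $\varphi$ is a 3-CNF formula of length $n$, and the reduction runs in polynomial time.

**Set Covering Problem** [18, 19, 20]: For all constants $\delta>0$ and $c\ge1$, one can transform $\varphi$ into a set $U$ with $|U|\ge n^c$, a family $\mathfrak B$ of subsets covering $U$, and an integer $z\ge1$ with the following property. If $\varphi$ is satisfiable, at most $z$ members of $\mathfrak B$ suffice to cover $U$. Otherwise every cover has more than $(1-\delta)z\ln|U|$ members. (The cited reduction gives $|U|\ge n^{\Omega(1)}$, and padding $\varphi$ gives $|U|\ge n^c$.)

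**Hypergraph Vertex Cover Problem** [21]: For every constant $r\ge3$, one can transform $\varphi$ into an $r$-uniform hypergraph $H_r$ and an integer $\tau\ge1$ with the following property. If $\varphi$ is satisfiable, some set of at most $\tau$ vertices meets all edges. Otherwise more than $(r-2)\tau$ vertices are needed.

**Lemma 4.** *Let a bipartite graph with sides $A,B$ have at most $l$ vertices, where $l\ge3$, and $\nu\ge1$ edges. In polynomial time one can color $A$ with $s_1\le l$ colors and $B$ with $s_2\le l$ colors so that $s_1s_2\ge\nu/(8\ln^2l)$ and each of the $s_1s_2$ pairs of colors appears on an edge.*

**Proof.** Let $\Delta_1\ge\Delta_2\ge\dots$ be the degrees in $A$. Since $\sum_{i\le l}1/i\le2\ln l$, some $i$ satisfies $i\Delta_i\ge\nu/(2\ln l)$. Put $s_1=i$ and $s_2=\lceil\Delta_i/(4\ln l)\rceil$. Give the first $i$ vertices of $A$ different colors, and color the rest of $A$ arbitrarily.

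It remains to color $B$ so that each of these $i$ vertices has neighbors of all colors. This is trivial if $s_2=1$. Otherwise $s_2<\Delta_i/(2\ln l)$. In a uniformly random coloring, the expected number of pairs (vertex, missing color) is then at most $s_1s_2e^{-\Delta_i/s_2}<1$. The method of conditional expectations finds a coloring with no such pair. ∎

**Theorem 3.** *Let $d=d(l)$ and $0<\varepsilon<1$. For all large $l$, let $\mathcal C_l$ be an $(l,d)$-code with $l^{O(1)}$ columns and $\nu(l)\ge\sqrt l$ critical pairs. Suppose that a polynomial-time algorithm approximates DCS with distance $d(l)$ and costs in $\{0,1\}$ within $(1-\varepsilon)\ln\nu(l)$ for all large $l$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$. If $\mathcal C_l$ can be constructed in time $l^{O(1)}$, then $\mathrm P=\mathrm{NP}$.*

*If $\mathcal C_l$ has $l^{o(1)}$ columns, the same conclusions follow from an algorithm for unit costs.*

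**Proof.** We show how to decide whether a sufficiently long formula $\varphi$ is satisfiable.

*Parameters.* Fix an integer $R\ge54/\varepsilon$. Choose $c$ so that each of $H_3,\dots,H_{2R}$ has at most $n^c$ edges. Construct $(U,\mathfrak B,z)$ with this $c$ and $\delta=\varepsilon/3$. Put $m=|U|$, $l=m^R$ and $\nu=\nu(l)$.

Split the rows of $\mathcal C_l$ into $4m^2$ groups of size at most $l/(2m^2)$. The union of some two groups contains at least $\nu/(16m^4)$ critical pairs. Divide this union into sides $A$ and $B$ according to the first column, so that $|A|+|B|\le l/m^2$.

Apply Lemma 4 to the graph of critical pairs between $A$ and $B$. Since $\ln l=R\ln m$, we get $s_1s_2\ge\nu/m^5$ for large $m$. Put

$$r_1=\lfloor\log_ms_1\rfloor,\qquad r_2=\lfloor\log_ms_2\rfloor,\qquad r=r_1+r_2.$$

Then $\nu/m^7\le m^r\le l^2$. As $\nu\ge m^{R/2}$, it follows that $3\le r\le2R$ and

$$(r-2)\ln m\ge\ln\nu-9\ln m\ge(1-\varepsilon/3)\ln\nu. \qquad (6)$$

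By merging colors, label the rows of $A$ by tuples $(u_1,\dots,u_{r_1})\in U^{r_1}$ and the rows of $B$ by tuples $(u_{r_1+1},\dots,u_r)\in U^{r_2}$ so that every $(u_1,\dots,u_r)\in U^r$ appears on a critical pair. The tuples on one side may be empty.

Let $H$ be the union of $m$ disjoint copies of $H_r$. It has at most $m^2$ edges. Fix an order of the vertices in each edge.

*The instance.* For every edge of $H$, take a block consisting of the rows $A\cup B$ with the first column deleted. Join these blocks into a matrix with $l$ rows, and call its columns *auxiliary*.

Next add a *main* column $(v,T)$ for every vertex $v$ of $H$ and every $T\in\mathfrak B$. A row in the block of the edge $(v_1,\dots,v_r)$ has a 1 in column $(v_i,T)$ if its label has a coordinate with index $i$ and $u_i\in T$. All other entries of main columns are 0.

Main columns cost 1. Auxiliary columns cost 0, or 1 in the unit-cost version. In that version their number is $l^{o(1)}=o(m)$, because $d$ is at most the number of columns of $\mathcal C_l$.

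The auxiliary columns give distance at least $d$ to all pairs of rows, except possibly pairs on opposite sides of one block. To these they give distance at least $d-1$, with equality for copies of critical pairs.

Consider a pair on opposite sides of the block of $(v_1,\dots,v_r)$, with combined label $(u_1,\dots,u_r)$. Each index $i$ belongs to the label of exactly one of the two rows. So the main columns separating the pair are exactly

$$\{(v_i,T):1\le i\le r,\ u_i\in T\}. \qquad (7)$$

This set is nonempty, so the whole matrix is an $(l,d)$-code.

*Satisfiable formulas.* Select all auxiliary columns. Select also all $(v,T)$ with $v$ in a vertex cover of $H$ of size at most $m\tau$ and $T$ in a cover of $U$ of size at most $z$. Every set (7) then contains a selected column. Hence

$$\mathrm{OPT}\le(1+o(1))\,m\tau z.$$

*Unsatisfiable formulas.* Take any feasible solution. Call a vertex $v$ *full* if the sets $T$ with $(v,T)$ selected cover $U$.

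Suppose that an edge $(v_1,\dots,v_r)$ has no full vertex. For each $i$, choose an element $u_i$ left uncovered at $v_i$. The block of this edge contains a copy of a critical pair with label $(u_1,\dots,u_r)$. By (7), no selected main column separates this pair. Its distance is therefore at most $d-1$, a contradiction.

Thus the full vertices meet all edges, and there are more than $(r-2)m\tau$ of them. Each accounts for more than $(1-\varepsilon/3)z\ln m$ selected columns. By (6),

$$\mathrm{OPT}>(1-2\varepsilon/3)\,m\tau z\ln\nu.$$

*Conclusion.* On a satisfiable formula, the assumed algorithm returns a solution of cost at most $(1-\varepsilon+o(1))\,m\tau z\ln\nu$. Its output therefore distinguishes the two cases.

The reduction takes polynomial time once $\mathcal C_l$ is available. Since $l\le n^{O(1)}$, the codes for all possible values of $l$ form advice of polynomial length. If they can be constructed in polynomial time, no advice is needed. ∎

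Combining the preceding statements gives our main result.

**Theorem 4.** *Let $d=d(l)$ be polynomially bounded and computable in time $l^{O(1)}$, and let $\varepsilon>0$. The following hold for polynomial-time approximation of DCS.*

*a. The ratio $\ln\kappa(l,d)+6$ is achievable. The ratio $(1-\varepsilon)\ln\kappa(l,d)$ is not, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*b. If $d=o(\log l)$, the ratio $(1+o(1))\ln l$ is achievable. The ratio $(1-\varepsilon)\ln l$ is not, unless $\mathrm P=\mathrm{NP}$.*

*c. Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every $c>0$ there is $\gamma>0$ such that $(1+\gamma)\ln l$ is not achievable when $d\ge c\log l$. If $d/\log l\to\infty$, then $(3/2-\varepsilon)\ln l$ is not achievable.*

*d. Assume $\mathrm P\ne\mathrm{NP}$. If $d\ge(\log l)^C$ for a constant $C>1$, then $(2-1/C-\varepsilon)\ln l$ is not achievable. Hence for $d=(\log l)^{\omega(1)}$ the threshold is $2\ln l$.*

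*When $d=l^{o(1)}$, the lower bounds in b, c and d hold even for unit costs.*

**Proof.** The upper bounds follow from Theorem 1, (2) and (5).

For the lower bound in a, take a code with $\kappa(l,d)$ critical pairs. Keep its first column and, for every pair of rows, $d$ columns separating that pair. This leaves an $(l,d)$-code with at most $dl^2$ columns, in which all the original critical pairs are still critical. By (2), Theorem 3 applies to it.

For b, apply Theorem 3 to the explicit code used to prove (2). For c and d, apply it to the codes of Lemma 3, with suitably smaller $\varepsilon$ and $\gamma$. The codes used for b, c and d have $d\,(\log l)^{O(1)}$ columns, which gives the claim about unit costs. ∎

Intermediate thresholds do occur. For $d=\lceil0.1\log l\rceil$, part c and (5) place the threshold between $(1+\gamma)\ln l$ and $1.5\ln l$.

Two questions remain. First, between $d=\Theta(\log l)$ and $d=(\log l)^{O(1)}$ we have only bounds on the exponent of $\kappa(l,d)$. By part a, finding the numerical threshold there is now purely a question about codes. Second, we do not know whether the term of order $\ln\ln l$ in our ratio can be removed for fixed $d\ge2$.

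## REFERENCES

[1] T. Dietterich, G. Bakiri, Solving multiclass learning problems via error-correcting output codes, *Journal of Artificial Intelligence Research*, vol. 2, pp. 263-286, 1995

[2] E. Allwein, R. Schapire, Y. Singer, Reducing multiclass to binary: a unifying approach for margin classifiers, *Journal of Machine Learning Research*, vol. 1, pp. 113-141, 2000

[3] K. Crammer, Y. Singer, On the learnability and design of output codes for multiclass problems, *Machine Learning*, vol. 47, pp. 201-233, 2002

[4] H. Danoyan, On computational complexity of multiclass classification approach ECOC, *Computer Science and Information Technologies (CSIT)*, Yerevan, 2017

[5] M. Garey, D. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W. H. Freeman, 1979

[6] P. Berman, B. DasGupta, M.-Y. Kao, Tight approximability results for test set problems in bioinformatics, *Journal of Computer and System Sciences*, vol. 71, pp. 145-162, 2005

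[7] K. De Bontridder, B. Halldórsson, M. Halldórsson, C. Hurkens, J. Lenstra, R. Ravi, L. Stougie, Approximation algorithms for the test cover problem, *Mathematical Programming*, vol. 98, pp. 477-491, 2003

[8] B. DasGupta, K. Konwar, I. Măndoiu, A. Shvartsman, Highly scalable algorithms for robust string barcoding, *International Journal of Bioinformatics Research and Applications*, vol. 1, pp. 145-161, 2005

[9] S. Rajagopalan, V. Vazirani, Primal-dual RNC approximation algorithms for set cover and covering integer programs, *SIAM Journal on Computing*, vol. 28, pp. 525-540, 1998

[10] P. Cui, Improved approximability result for test set with small redundancy, arXiv:0705.2503, 2007

[11] P. Berman, B. DasGupta, E. Sontag, Randomized approximation algorithms for set multicover problems with applications to reverse engineering of protein and gene networks, *Proceedings of APPROX*, pp. 39-50, 2004

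[12] A. Srinivasan, New approaches to covering and packing problems, *Proceedings of SODA*, pp. 567-576, 2001

[13] R. Cole, L.-A. Gottlieb, M. Lewenstein, Dictionary matching and indexing with errors and don't cares, *Proceedings of STOC*, pp. 91-100, 2004

[14] A. Ashikhmin, A. Barg, S. Vlăduţ, Linear codes with exponentially many light vectors, *Journal of Combinatorial Theory, Series A*, vol. 96, pp. 396-399, 2001

[15] Karthik C. S., P. Manurangsi, On closest pair in Euclidean metric: monochromatic is as hard as bichromatic, *Combinatorica*, vol. 40, pp. 539-573, 2020

[16] H. Stichtenoth, *Algebraic Function Fields and Codes*, 2nd edition, Springer, 2009

[17] M. Tsfasman, S. Vlăduţ, T. Zink, Modular curves, Shimura curves, and Goppa codes, better than Varshamov-Gilbert bound, *Mathematische Nachrichten*, vol. 109, pp. 21-28, 1982

[18] U. Feige, A threshold of ln n for approximating set cover, *Journal of the ACM*, vol. 45, pp. 634-652, 1998

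[19] D. Moshkovitz, The projection games conjecture and the NP-hardness of ln n-approximating set-cover, *Theory of Computing*, vol. 11, pp. 221-235, 2015

[20] I. Dinur, D. Steurer, Analytical approach to parallel repetition, *Proceedings of STOC*, pp. 624-633, 2014

[21] I. Dinur, V. Guruswami, S. Khot, O. Regev, A new multilayered PCP and the hardness of hypergraph vertex cover, *SIAM Journal on Computing*, vol. 34, pp. 1129-1146, 2005
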